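# The Price of Drinking Sessions for Asynchronous Path-Following Robots

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-robot path execution; Deadlock avoidance; Drinking philosophers; Lower bounds.

## Abstract

Sahin and Ozay coordinate robots on fixed paths by attaching a drinking session to each position of each path. We ask how much performance could be gained by choosing the sessions better. Paths start and end in private cells and may contain loops. Sessions are arbitrary, provided that they are fixed in advance, are empty in private cells, and prevent collisions and deadlocks for every order of moves. For $N$ robots with time-varying speeds, we prove that the worst-case makespan ratio of the best sessions, under an arbiter that knows all speeds, is exactly $\lceil N/2\rceil$. For policies that forbid configurations of up to $k$ robots, it is exactly $\lceil N/k\rceil$. If each robot has a constant speed, unknown when the sessions are chosen, the ratio is $\Omega(\sqrt N)$ and $O(\sqrt N\log N)$. The lower bounds also hold for flowtime. They use grid instances, of polynomial size for fixed $k$, and families of speed profiles on which a centralized online policy is within $1+\varepsilon$ of optimal.

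## 1 Introduction

In the multi-robot path execution (MRPE) problem, each robot is given a path and moves along it at a speed that is not known beforehand. A control policy must stop and release the robots so that all of them arrive without a collision. Sahin and Ozay [1] reduce this problem to the drinking philosophers problem [2]. Each position on a path gets a set of bottles, called a *session*, and a robot must hold these bottles to be at that position.

The performance of this method depends on the sessions. Two constructions are given in [1]. The second, based on rainbow cycles, is motivated by the goal of allowing as much concurrency as deadlock-freeness permits. We determine how far this goal can be pursued in the worst case.

We allow any sessions that depend only on the position, are empty in private cells, and are collision- and deadlock-free for every order of moves. Paths have private endpoints and, as in [1], may contain loops. We let an arbiter that knows the speeds decide who drinks first, and compare the resulting makespan with the optimum. The worst-case ratios are as follows.

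| Policy class | Time-varying speeds | Constant speeds |
|---|---|---|
| Sessions of [1] | $N$ | $N$ |
| Best sessions | $\lceil N/2\rceil$ | $\Omega(\sqrt N)$ and $O(\sqrt N\log N)$ |
| Best constraints on up to $k$ robots, $k\ge2$ fixed | $\lceil N/k\rceil$ | $\Omega(\sqrt N/k)$ and $O(\sqrt N\log N)$ |

With time-varying speeds, no choice of sessions improves the worst case by more than a factor of two. With constant speeds, a polynomial improvement exists, although we do not claim that it can be computed efficiently. The losses are not caused by uncertainty alone. On the speed profiles used in our lower bounds, a centralized policy with no advance knowledge of the profile is almost optimal.

The main idea is that paths can make robots commit to a group long before it matters who is in the group. We build paths on which robots that start together must stay together through a long series of capacity tests. A correct policy must reject an unsuitable group near the start. However, there are too few pairs of positions near the start to record which groups are suitable.

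Section 2 reviews earlier work, and Section 3 states the problem. Section 4 places existing policies in our framework. Section 5 gives the construction, Section 6 derives the bounds, and Section 7 lists what remains open.

## 2 Related Work

One way to execute paths under delays is to keep a fixed passing order at every cell, as the Minimal Communication Policy (MCP) of [3] does. Later methods let some orders be switched at run-time [4, 5], and the method of [1] lets the bottles decide the order. These approaches have mainly been compared by simulation. We know of no earlier lower bound that holds for all choices of sessions.

A second line of work concerns computational hardness. Maximally permissive deadlock avoidance is NP-hard for vehicles on given paths [6], even if at most three paths share a cell [7]. Detecting potential cyclic deadlocks is NP-complete [8]. The resource allocation literature has therefore long used restricted policy classes that give up some safe states [9]. Hardness does not say how much time such a class loses. Our lower bounds do, and they hold however much computation goes into the sessions.

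The closest quantitative results are the following. Ma [10] proves linear lower bounds on the competitive ratio of a class of online path finding algorithms that cannot reroute agents. Lin et al. [11] bound the throughput of every rule that keeps vehicles out of crossings under arbitrary stops. In both cases the obstacle is ignorance of the future. Our bounds separate a policy class from other online policies on the same inputs.

Several of our tools come from other fields. Hiding a random subfamily of sets with small intersections is the method used to show that set functions have no short approximate descriptions [12, 13]. The set systems are polynomial designs, as in [14]. Our use of a parabola follows the convexity idea behind the Behrend-type construction of Ruzsa and Szemerédi [15]. The greedy rule in Theorem 4 is the one used for universal set cover by Jia et al. [16]. The main new ingredient is the realization of arbitrary capacity constraints by robot paths.

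## 3 Problem Definition

Robot $r_n$, $1\le n\le N$, has a path $\pi_n=(\pi_n^0,\dots,\pi_n^{L_n})$ of cells, with $L_n\ge1$. A cell is *free* (private) if it lies on only one path, and *shared* otherwise. We assume throughout that the first and last cells of every path are free. Such instances satisfy the conditions of Theorem 1 of [1].

A *position* is a pair $(n,t)$, and it is shared if $\pi_n^t$ is. A *state* consists of one position per robot. It is *collision-free* if its cells are distinct. A *run* is a sequence of states in which one robot advances by one position at each step. It is *complete* if it leads from the initial state to the final one.

A *profile* $\tau$ gives the duration $\tau_n(t)>0$ of the move from $(n,t)$ to $(n,t+1)$. It is *constant* if $\tau_n(t)$ depends only on $n$. A *schedule* gives start times $s_n(t)\ge0$ with $s_n(t+1)\ge s_n(t)+\tau_n(t)$. A moving robot holds both its old and its new position, so $(n,t)$ is held during

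$$I_n(t)=\big[\,s_n(t-1),\ s_n(t)+\tau_n(t)\,\big).$$

The first interval begins at time $0$, and the last one is unbounded. A set of positions is *visited* if their intervals have a common point. A schedule is collision-free if all visited states are. Its *makespan* and *flowtime* are the maximum and the sum of the arrival times. We write $\mathrm{OPT}(\tau)$ for the least makespan of a collision-free schedule.

Every visited state can be continued to the final state through visited states. First advance each robot to the latest position it holds at the time of the visit. Then perform the remaining moves in order of start time. For the initial state at time $0$, we call the result *the run of the schedule*.

**Definition 1.** A *pattern* is a nonempty set of shared positions of distinct robots. A *$k$-rule* is a collection of forbidden patterns, each of size at most $k$. A state is *admissible* if it contains no forbidden pattern, and a run is admissible if all its states are. The rule is *valid* if

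1. every admissible state is collision-free, and
2. every admissible run from the initial state extends to a complete admissible run.

A schedule *obeys* the rule if all its visited states are admissible.

Condition 2 says that deadlock-freeness does not depend on the order in which permitted moves are made. A complete run passes through every position, so a valid rule forbids no pattern of size one. Hence a robot can always move while all others are in free cells. We use this fact without further comment.

The *ratio* of a valid rule is the supremum, over profiles $\tau$, of the best makespan of an obeying schedule divided by $\mathrm{OPT}(\tau)$. It is at most $N$, because the robots may go one at a time.

**Problem 1.** For each instance with $N$ robots, take a valid $k$-rule of least ratio. Find the supremum $\alpha_k(N)$ of this ratio over all instances. Find also the corresponding value $\alpha_k^{\mathrm{const}}(N)$ when only constant profiles are considered.

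The rule may depend on all paths, and the schedule may also depend on the whole profile. Lower bounds therefore apply to every priority scheme and every message protocol that enforces a valid rule.

## 4 Sessions and Passing Orders as Rules

An assignment of sessions defines a $2$-rule: two positions of different robots are forbidden together if their sessions contain a common bottle. Conversely, every valid $2$-rule arises in this way, with one bottle per forbidden pair. These bottles need not correspond to cells.

Both constructions of [1] give valid rules on our instances. With the naive sessions, a robot in a shared cell needs no new bottle before the next free cell. With the rainbow-cycle sessions, a circular wait would give a rainbow cycle in a quotient graph that has none.

**Example 1.** Let three robots have the paths $(f_n,v_n,v_{n+1},f_n')$, with indices modulo $3$ and with $f_n,f_n'$ free. The state in which every $r_n$ is at $v_n$ is a deadlock. Apart from collisions, a $3$-rule needs to forbid only this state. A $2$-rule must forbid one of its three pairs, although each pair is harmless by itself.

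Fixed passing orders are also covered. Fix a collision-free schedule $\sigma$. For positions of different robots in the same cell, write $(n,t)\prec(n',t')$ if $I_n(t)$ lies before $I_{n'}(t')$ in $\sigma$. This is the *passing order* of $\sigma$. A schedule for any profile *respects* it if its intervals are ordered in the same way. MCP starts every move as early as the order allows, which requires no knowledge of the speeds.

**Lemma 1.** *For every passing order, there is a valid $2$-rule obeyed by all schedules that respect the order.*

*Proof.* Call $(n,a)$ and $(n',a')$ *inverted* if $a\le t$ and $a'\ge t'$ for some $(n,t)\prec(n',t')$. Forbid all inverted pairs of shared positions. These include all collisions, and no schedule that respects the order visits one.

Take an admissible state, and let $U$ be the set of robots in shared cells. Repeatedly advance the robot of $U$ whose next move starts first in $\sigma$. Suppose that such a move creates the first inversion within $U$. Then it takes a robot to $(n',t')$ while another is at $(n,a)$, where $a\le t$ and $(n,t)\prec(n',t')$. But the next move of $r_n$ then starts earlier in $\sigma$, a contradiction. So the robots of $U$ finish through admissible states, and the others can then finish one at a time. ∎

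## 5 Capacity Constraints as a Path Execution Problem

Let $N\ge2$ and $1\le b\le N$. Each path will be a concatenation of one or more *trips*, with $V$ trips in total. Given sets $X_1,\dots,X_m$ of trips, with $m\ge1$, we arrange that a group of trips can be made together exactly when it contains at most $b$ trips from each $X_j$.

### 5.1 Constructing the Paths

Set
$$w=b+N,\qquad D=4w+2,\qquad P=(N+1)D,\qquad R=4w.$$

The workspace is the following subset of the square grid, shown in Figure 1.

- The *ring* is the cycle around $\{1-P/2,\dots,0\}\times\{-1,0\}$. It has $P$ cells and contains the *gate* $g=(0,0)$.
- The *comb* consists of the *spine* cells $c_a=(a,0)$ and the *bays* $d_a=(a,1)$, for $1\le a\le w$.
- Robot $r_n$ has the free cells $h_n=(b+n,2)$ and $h_n'=(b+n,3)$. We call $d_{b+n}$ its *own bay*.

```
                                       h'(1)          h'(N)
                                        |              |
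                                       h(1)           h(N)
                                        |              |
                   d(1)         d(b)   d(b+1)         d(w)
                    |            |      |              |
 o - ... - o - g - c(1) - ... - c(b) - c(b+1) - ... - c(w)
 |             |
 o - ... - o - o
```

*Figure 1. The workspace, which has $O(N^2)$ cells.*

For $1\le a\le w$, let $\Gamma_a$ be the walk
$$c_1,d_1,c_1,\ c_2,d_2,c_2,\ \dots,\ c_a,d_a,c_a,\ c_{a-1},\dots,c_1 .$$

A *lap* starts at $g$, goes clockwise around the ring, follows $\Gamma_w$, returns to $g$, and goes clockwise around the ring again. It has $\Lambda=2P+4w$ moves and visits every cell of the ring and the comb.

*Phase $j$* is a sequence of laps if $j$ is odd, and of reversed laps if $j$ is even. It includes the positions at $g$ at both of its ends. Phases $1,\dots,m$ have $R$ laps each. Phase $m+1$, the *long phase*, has $T$ moves, where $T\ge R\Lambda$ is a multiple of $\Lambda$ to be chosen later. From the form of a lap,

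$$\text{two positions of a phase at distance }\delta,\ 4w<\delta<P,\text{ lie in different cells.}\tag{1}$$

Between phases $j$ and $j+1$, a trip of $r_n$ makes *stop $j$*. If the trip belongs to $X_j$, the stop is the walk $\Gamma_b$. Otherwise it is $c_1,\dots,c_{b+n},d_{b+n},c_{b+n},\dots,c_1$. Every stop lies in the comb and has fewer than $R$ positions.

A whole trip of $r_n$ consists of

1. the walk $h_n,h_n',h_n,d_{b+n},c_{b+n},\dots,c_1$, whose first two moves we call the *probe*;
2. phase $1$, stop $1$, phase $2$, …, stop $m$, phase $m+1$;
3. the walk $c_1,\dots,c_{b+n},d_{b+n},h_n$.

It has at most $H=m(R\Lambda+4w)+2w+6$ moves outside the long phase. Put $Z=N(H+P)$. Note that $Z$ does not depend on $T$.

### 5.2 Groups That Cannot Travel Together

A *group* is a set of trips of distinct robots. We identify each trip in a group with the robot making it. In a run, a group *meets* in a phase or stop if some state has all its members in that part of their trips.

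**Lemma 2.** *In a complete collision-free run, a group that meets in one phase meets in every phase and in every stop.*

*Proof.* Suppose that the group meets in phase $j\le m$. Consider the first state in which a member $u$ is in phase $j+1$. We claim that no member $v$ is still in phase $j$.

Assume otherwise. Let $y$ count the moves that $u$ has made in phase $j+1$, and let $z$ count the moves that $v$ has left in phase $j$. The two phases repeat mutually reversed laps, so the robots are in the same cell whenever $y\equiv z\pmod\Lambda$. Initially $y=0$ and $z=z_0\ge0$, and every move of $u$ or $v$ increases $y-z$ by one. Since the run is complete, the two robots eventually make $z_0\bmod\Lambda$ moves in total. This number is at most $z_0$ and less than $\Lambda$, so both are then still in their phases. They collide, which proves the claim. Just before $u$ enters phase $j+1$, the group is therefore in stop $j$.

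Now suppose that the group meets in stop $j$. Let $u$ be the first member to leave phase $j+1$, and consider the state just before it does. Since the meeting, $u$ has made at least $R$ laps, each visiting every cell of the comb. A member that is still in stop $j$ must have moved during each of these laps. This is impossible, because the stop has fewer than $R$ positions. So the group meets in phase $j+1$.

These two steps carry a meeting forward. They use only two facts. Consecutive phases consist of at least $R$ mutually reversed laps covering the comb, and stops lie in the comb and have fewer than $R$ positions. Both remain true when all paths and the run are reversed, so a meeting is carried backward as well. ∎

**Lemma 3.** *In a complete collision-free run, a group $U\subseteq X_j$ that meets in stop $j$ has at most $b$ members.*

*Proof.* Let $u$ be the first member to leave stop $j$. Let $x$ be the state just after $u$ moves from $d_b$ to $c_b$ in this stop, and let $x'$ be the state just before it leaves. In $x'$, all members are in the stop. Between $x$ and $x'$, robot $u$ stays once in each of $c_b,\dots,c_1$.

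Give $c_a$ and $d_a$ depth $a$, and give $g$ depth $0$. Take another member $v$. Consider the later of $x$ and the last state in which $v$ is in phase $j$. In that state $v$ is no deeper than $u$. In $x'$ it is at least as deep as $u$. The difference in depth changes by at most one per step, so the depths agree in some state in between. In that state $u$ is in $c_a$ and $v$ is in $d_a$, for some $a\le b$.

No robot can enter or leave $d_a$ while $u$ stays in $c_a$. Hence different members give different values of $a$. Moreover $a\ne b$, because $d_b$ is empty in $x$. Thus $|U|-1\le b-1$. ∎

### 5.3 Groups That Can Travel Together

**Lemma 4.** *Let $U$ be a group with $|U\cap X_j|\le b$ for all $j$, and let all other robots wait in free cells. If all moves take unit time, the trips of $U$ have a collision-free schedule of makespan at most $T+Z$.*

*Proof.* Number the members $1,\dots,K$. At stop $j$, assign the bay $d_{b+1-i}$ to the $i$-th member of $U\cap X_j$, and assign every other member its own bay. Before phase $1$ and after phase $m+1$, assign every member its own bay.

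The robots first make their probes and enter their own bays, one at a time. Each phase is then executed in three steps.

1. For $i=1,\dots,K$ in turn, member $i$ leaves its bay and advances until it has made $(K+1-i)D$ moves of the phase.
2. All members advance in synchronized rounds until member $i$ has $iD$ moves of the phase left.
3. For $i=1,\dots,K$ in turn, member $i$ advances to its next assigned bay.

At the end, the robots return to their free cells one at a time.

In steps 1 and 3, the waiting robots are in bays or on the ring away from $g$, since $KD<P$. Nobody passes another robot on the ring. At stop $j$, a member of $X_j$ going in uses only bays of smaller index than those already occupied by members of $X_j$. Coming out, it uses only bays of larger index than its own, and these have been vacated. The other members use only the spine and their own bays.

In step 2, positions held by different members are at distance between $D-1$ and $(K-1)D+1$. They lie in different cells by (1).

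Step 2 of the long phase takes time at most $T$. At every other time some robot is making one of its other moves, and each robot has at most $H+(K+1)D\le H+P$ of these. ∎

We call this the *convoy schedule* of $U$.

### 5.4 Hiding the Constraints from a Rule

**Proposition 1.** *Let $k\ge2$ and $0<\varepsilon\le1$. Let $A_1,\dots,A_m$ be groups of size $K$, any two of which share at most $b$ trips. Suppose that*
$$2(B+1)\le\varepsilon m,\qquad\text{where } B=(250N^3V)^k. \tag{2}$$
*Let $T$ be the least multiple of $\Lambda$ that is at least $2NZ/\varepsilon$, and let $\mu=\lceil4NV/\varepsilon\rceil$. Let $\tau^j$ be the profile in which the moves of the trips in $A_j$ take time $\mu$ and all other moves take time $1$.*

*Then there is a set $J\subseteq\{1,\dots,m\}$ with $|J|\le m/2$ such that the instance with $X_j=A_j$ for $j\in J$, and $X_j=\emptyset$ for $j\notin J$, has the following properties.*

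*(a) One centralized policy, which is not told $j$, achieves makespan at most $(1+\varepsilon)\mu T$ and flowtime at most $(1+\varepsilon)K\mu T$ on every $\tau^j$ with $j\notin J$.*

*(b) For every valid $k$-rule, and for all but an $\varepsilon$ fraction of the indices $j\notin J$, every obeying schedule for $\tau^j$ has makespan at least $\lceil K/b\rceil\mu T$ and flowtime at least $K^2\mu T/(2b)$.*

The proof is given in the Appendix. Under $\tau^j$, each of $K$ robots needs time $\mu T$ even when alone. So the policy in (a) is within $1+\varepsilon$ of optimal in both measures. It executes $A_j$ by its convoy schedule, slowed by the factor $\mu$, and all other trips one at a time.

## 6 Results

### 6.1 Time-Varying Speeds

**Theorem 1.** *Fix $k\ge2$. For all $N>k$ and $0<\varepsilon\le1$, there is a grid instance with $N$ robots, $O(N^2)$ cells and paths of length polynomial in $N$ and $1/\varepsilon$, together with a finite family of profiles, such that the following hold.*

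*(a) A centralized policy with no advance knowledge of the profile is within $1+\varepsilon$ of optimal on the whole family, in both makespan and flowtime.*

*(b) For every valid $k$-rule, on all but an $\varepsilon$ fraction of the family, every obeying schedule is worse than this policy by a factor of at least $\lceil N/k\rceil/(1+\varepsilon)$ in makespan and $N/(2k(1+\varepsilon))$ in flowtime.*

*(c) The schedules in (a) all obey a single valid $(k+1)$-rule.*

For $k=2$, sessions lose a factor of about $N/2$ on inputs for which constraints on triples lose almost nothing.

*Proof.* Let $p$ be the least prime with $p\ge4(250N^4)^k/\varepsilon$. Robot $r_n$ makes one trip $(n,a)$ for each $a\in\mathbb F_p^2$, so $V=Np^2$. Consider the polynomials
$$\varphi(z)=a_0+a_1z+\dots+a_kz^k,\qquad a_i\in\mathbb F_p^2,$$
whose coefficient $a_k$ lies on the parabola $\{(y,y^2):y\in\mathbb F_p\}$. There are $m=p^{2k+1}$ of them. Let $A_1,\dots,A_m$ be the groups $\{(n,\varphi(n)):1\le n\le N\}$. Two of them share at most $k$ trips, and (2) holds by the choice of $p$. Proposition 1 with $b=k$ and $K=N$ gives (a) and (b).

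For (c), we first prove a closure property:

*If every $(k+1)$-subset of a group $U$ with $|U|\ge k+1$ lies in some $A_j$, then $U$ lies in a single $A_j$.*

Take $k+2$ trips of $U$, belonging to robots $n_1,\dots,n_{k+2}$. Let $\psi(z)=\beta z^{k+1}+\gamma z^k+\cdots$ interpolate them. The polynomial of degree at most $k$ through all but the $i$-th is
$$\psi(z)-\beta\prod_{l\ne i}(z-n_l).$$
Its coefficient of $z^k$ is $\gamma+\beta\sum_l n_l-\beta n_i$. If $\beta\ne0$, these coefficients are $k+2$ distinct collinear points of the parabola. A line meets the parabola in at most two points, so $\beta=0$. Hence two $(k+1)$-subsets of $U$ that differ in one trip have the same polynomial, and the property follows.

For $j\notin J$, let $\sigma_j$ be the convoy schedule of $A_j$. Forbid every pattern of size between $2$ and $k+1$ that is visited by none of these schedules. This rule excludes collisions and is obeyed by the policy in (a).

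It remains to continue an admissible state. Let $Y$ be its set of shared positions. We may assume $|Y|\ge2$, and we claim that some $\sigma_j$ visits $Y$. This is immediate if $|Y|\le k+1$. Otherwise, the closure property puts the trips of $Y$ in a single $A_j$. No other $A_i$ contains $k+1$ of them, so $j\notin J$ and $\sigma_j$ visits every $(k+1)$-subset of $Y$. The holding intervals of $Y$ in $\sigma_j$ thus intersect pairwise, and so have a common point.

Now continue $\sigma_j$ from that point through visited states, making only the moves of the robots in $Y$. This brings them to free cells through admissible states. All robots can then finish one at a time. ∎

**Theorem 2.** *For $N>k\ge2$, we have $\alpha_k(N)=\lceil N/k\rceil$.*

*Proof.* The lower bound follows from Theorem 1 as $\varepsilon\to0$.

For the upper bound, split the robots of an arbitrary instance into $\lceil N/k\rceil$ teams of size at most $k$. Call a pattern *safe* if its robots, with all others removed, have a collision-free run from it to the ends of their paths. Subpatterns of safe patterns are safe. Forbid all unsafe patterns within a team, and all pairs of shared positions from different teams.

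In an admissible state, the shared positions, if any, form a safe pattern of one team. A run that witnesses its safety is admissible. So the rule is valid.

Given $\tau$, restrict an optimal schedule to each team, and execute these restrictions one after another. Every visited pattern is safe, because a visited state of the optimal schedule can be continued through visited states. The result obeys the rule and has makespan at most $\lceil N/k\rceil\,\mathrm{OPT}(\tau)$. ∎

### 6.2 Constant Speeds

Constant profiles are the deterministic counterpart of the experiments in [1], where each robot has its own fixed delay probability.

**Theorem 3.** *Fix $k\ge2$ and $0<\varepsilon\le1/10$. For all sufficiently large $N$, there is a grid instance with $N$ robots and paths of polynomial length, together with a finite family of constant profiles, such that the following hold.*

*(a) A centralized policy with no advance knowledge of the profile is within $1+\varepsilon$ of optimal on the whole family, in both makespan and flowtime.*

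*(b) For every valid $k$-rule, on all but an $\varepsilon$ fraction of the family, every obeying schedule is worse than this policy by a factor of at least $\sqrt N/(20k)$ in makespan and $\sqrt N/(40k)$ in flowtime.*

*Proof.* Give each robot one trip. Then $V=N$ and the profiles $\tau^j$ are constant. Choose a prime $q$ with $\sqrt N/2\le q\le\sqrt N$, and identify $q^2$ of the robots with the points of $\mathbb F_q^2$. Let $b=9k$, and let the groups $A_j$ be the graphs of all polynomials over $\mathbb F_q$ of degree at most $b$. For large $N$ we have $b<q$. Then $K=q$, $m=q^{9k+1}$, and two groups share at most $b$ trips.

For large $N$ we also have $250N^3V\le64000\,q^8\le q^9$. So $B\le q^{9k}$, and (2) holds once $q\ge4/\varepsilon$. Proposition 1 gives a makespan factor of at least $q/(9k(1+\varepsilon))\ge\sqrt N/(20k)$, and half of this for flowtime. ∎

**Remark 1.** Theorem 3 remains true if each robot's sessions may depend on its own speed, provided that they are valid for every combination of speeds. Take the rule obtained when all robots are slow. Given a schedule for $\tau^j$, postpone the fast robots and send them one at a time at the end. The result obeys that rule, and the Appendix bounds the arrival times of the slow robots alone.

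By Lemma 1, Theorems 1 and 3 also apply to every fixed passing order. For constant speeds, a well-chosen fixed order nearly meets the lower bound.

**Theorem 4.** *Every instance with free first and last cells has a passing order whose MCP execution has makespan at most $2\sqrt N\,(1+\log_2N)\,\mathrm{OPT}(\tau)$ for every constant profile $\tau$. Consequently, for fixed $k\ge2$ and large $N$,*
$$\frac{\sqrt N}{20k}\ \le\ \alpha_k^{\mathrm{const}}(N)\ \le\ 2\sqrt N\,(1+\log_2N).$$

*Proof.* For a nonempty set $Q$ of robots, let $f(Q)$ be the optimal makespan of $Q$ alone when each move of $r_n$ takes time $1/L_n$. Then $f(Q)\ge1$, with equality for a single robot.

Partition the robots greedily. Let $Q_\ell$ minimize $f(Q)/\sqrt{|Q|}$ over the nonempty sets of robots not in $Q_1,\dots,Q_{\ell-1}$, and let $\rho_\ell$ be the minimum. Note that $N^{-1/2}\le\rho_\ell\le1$. Execute optimal schedules of $Q_1,Q_2,\dots$ one after another, and take the resulting passing order.

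Fix a constant profile $\tau$, and write $\mathrm{OPT}$ for $\mathrm{OPT}(\tau)$. Let $W_n=\tau_nL_n$, and let $\theta_\ell$ be the largest $W_n$ in $Q_\ell$. Stretch the schedule of $Q_\ell$ by $\theta_\ell$, and let each move end after its true duration. Ending moves early only shrinks holding intervals. Concatenating the results gives a schedule for $\tau$ that respects the order. MCP starts every move no later than this schedule does, so its makespan is at most
$$\sum_\ell\theta_\ell f(Q_\ell)=\sum_\ell\theta_\ell\rho_\ell\sqrt{|Q_\ell|}\le\sqrt N\,\Big(\sum_\ell(\theta_\ell\rho_\ell)^2\Big)^{1/2}.\tag{3}$$

On the other hand, suppose that $W_n\ge\theta$ for all robots in a set $U$. Restricting an optimal schedule to $U$, shortening its moves and rescaling time gives
$$\mathrm{OPT}\ge\theta f(U).\tag{4}$$

Put $\ell$ in class $\kappa$ if $2^{-\kappa-1}<\rho_\ell\le2^{-\kappa}$. There are at most $1+\frac12\log_2N$ classes. Sort one class by decreasing $\theta_\ell$, and let $\ell$ have rank $i$. Form $U$ by taking a robot of largest $W_n$ from each of the first $i$ sets.

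All of $U$ was available when the greedy rule first chose a set of this class. Hence $f(U)\ge2^{-\kappa-1}\sqrt i\ge\rho_\ell\sqrt i/2$. By (4), $\theta_\ell\rho_\ell\le2\,\mathrm{OPT}/\sqrt i$. Summing over ranks and classes,
$$\sum_\ell(\theta_\ell\rho_\ell)^2\le4\,\mathrm{OPT}^2\,(1+\ln N)\big(1+\tfrac12\log_2N\big).$$
With (3), this proves the first claim. The second follows from Lemma 1 and Theorem 3. ∎

**Remark 2.** The sessions of [1] have worst-case ratio $N$ even at unit speeds. Use the construction of Section 5 with one trip per robot, $m=1$ and $X_1=\emptyset$. Every robot traverses every edge of the lap in both directions, so rainbow cycles of length two merge all shared cells into one class. Under either construction of [1], every session in the long phase then contains $g$. The robots must make this phase one at a time, which takes time at least $NT$. By Lemma 4 the optimum is at most $T+Z$, so the ratio tends to $N$ as $T$ grows.

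## 7 Conclusions

We have bounded what can be gained by redesigning position-based drinking sessions that are empty in free cells and valid for every order of moves. The worst-case makespan ratio can be lowered from $N$ to $\lceil N/2\rceil$ for time-varying speeds, and to $\sqrt N$, up to a logarithmic factor, for constant speeds. Constraints on any fixed number of robots do not change these orders. To do better, a policy must leave this class, for example by refusing a move on the basis of the whole group that is about to travel.

Our lower bounds use long paths with loops and a polynomial ratio between speeds. We do not know the price of sessions for loop-free paths. It is also open whether the logarithm in Theorem 4 is needed, and what guarantee can be achieved in polynomial time.

## Appendix: Proof of Proposition 1

**Choosing $J$.** The *entry part* of a trip consists of its positions from the first visit to the robot's own bay up to the end of phase 1. We name these positions by their trip and their offset within it, so they do not depend on $J$.

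Since $N\ge2$ and $w\le2N$, we have $R\le8N$ and $\Lambda\le31N^2$. An entry part therefore has at most $w+2+R\Lambda\le250N^3$ positions. So there are at most $B$ patterns of size at most $k$ made of entry positions, and at most $2^B$ collections $E$ of such patterns.

Call $j$ *open for $E$* if some $b+1$ trips of $A_j$ have a sequence of moves with the following properties:

- it starts with each of these robots in its cell $h_n$, just before the entry part;
- it ends with all of them in phase 1 of these trips;
- at no step do their positions contain a pattern of $E$.

The set $O(E)$ of open indices depends only on $E$, and not on $J$.

Choose $J$ uniformly among all subsets of $\{1,\dots,m\}$. If $|O(E)|\ge B+2$, then $O(E)$ misses $J$ with probability at most $2^{-B-2}$. By the union bound, this happens for some such $E$ with probability at most $1/4$. Also, $|J|\le m/2$ with probability at least $1/2$. We can therefore fix $J$ with $|J|\le m/2$ such that, for every $E$,
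$$O(E)\cap J=\emptyset\quad\Longrightarrow\quad|O(E)|\le B+1.\tag{5}$$

**Proof of (b).** Take a valid $k$-rule for this instance. Let $E$ consist of its forbidden patterns that are made of entry positions.

Suppose that $j$ is open, and let $U$ be the group of $b+1$ trips that witnesses it. From the initial state, bring these robots one at a time to the positions just before their entry parts. Then perform the witnessing moves. All other robots are in free cells, so this run is admissible. By validity, it extends to a complete collision-free run. In that run $U$ meets in phase 1, and hence in stop $j$ by Lemma 2. Lemma 3 now shows that $j\notin J$. Thus $O(E)$ misses $J$, and (5) and (2) give
$$|O(E)|\le B+1\le\varepsilon m/2\le\varepsilon\,(m-|J|).$$

Now let $j\notin J\cup O(E)$, and consider the run of an obeying schedule for $\tau^j$. Suppose that $b+1$ trips of $A_j$ meet in the long phase. By Lemma 2 they also meet in phase 1. Keep only their moves into and within their entry parts, up to that meeting. At each step, the shared positions that remain form a subset of an admissible state, so they contain no pattern of $E$. Then $j$ is open, a contradiction. Hence at most $b$ trips of $A_j$ are ever in the long phase together.

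Let $e_1\le\dots\le e_K$ be the times at which the trips of $A_j$ start the first move of the long phase. The $i$-th trip is in that phase throughout $[e_i,e_i+\mu T)$. So $e_{i+b}\ge e_i+\mu T$, and the $i$-th robot arrives no earlier than $\lceil i/b\rceil\mu T$. Taking $i=K$ gives the makespan bound, and summing over $i$ gives the flowtime bound.

**Proof of (a).** The policy has three stages.

1. The robots act one after another. A robot makes the probe of its next trip. If both moves take unit time, it completes the trip alone and repeats. Otherwise it waits in $h_n$.
2. The waiting trips are completed by their convoy schedule. If they violate the hypothesis of Lemma 4, they are completed one at a time instead.
3. All remaining trips are made one at a time.

Under $\tau^j$ with $j\notin J$, the waiting trips are exactly $A_j$. We have $|A_j\cap X_i|\le b$ for $i\ne j$, and $X_j=\emptyset$. So Lemma 4 applies.

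The slow trips, including their probes, take time at most $\mu(T+Z)$. The fast trips take time at most $V(T+H)\le2VT$ in total. By the choice of $T$ and $\mu$,
$$\mu Z+2VT\le\varepsilon\mu T/N.$$
Hence every robot arrives by time $(1+\varepsilon/N)\mu T$. A robot with no slow trip arrives during stage 1, which ends by time $2N\mu+2VT\le\mu Z+2VT\le\varepsilon\mu T/N$. The flowtime is therefore at most $(K+\varepsilon)\mu T\le(1+\varepsilon)K\mu T$. ∎
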